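# Sketched least squares with minimax optimal gradient complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to solve a large least squares problem with $p$ parameters is to build a preconditioner from a sketch with $m$ rows and then compute a few exact gradients. With a Gaussian sketch, each gradient reduces the excess loss by the factor $p/m$, which is optimal among preconditioned first-order methods. We show that it is not optimal among all algorithms. We propose a method whose rate is strictly faster at every fixed ratio $p/m<1$ and stays below $0.96$ however close this ratio is to one. With $m=p+\lceil\sqrt p\rceil$, it reaches a small constant error with $O(\log p)$ gradients, whereas preconditioned first-order methods need order $\sqrt p$. We also prove a lower bound for all oblivious sketches and all randomized algorithms. Together, these results show that the number of gradients needed for a small relative error $\varepsilon$ is of order $\min\{p,\,1+\log(1/\varepsilon)/\log(1+m/p)\}$. This holds up to constants when $m\ge p+p^{\alpha}$ for any fixed $\alpha>0$, and up to polylogarithmic factors for every $m\ge p$.

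## 1 Introduction

Least squares problems with far more observations than parameters arise throughout machine learning, both directly and as the inner step of Newton-type methods. With $N$ observations and $p$ parameters, a gradient costs $O(Np)$ operations, while forming the Hessian directly costs $O(Np^2)$. Many scalable methods therefore estimate the curvature from a small sketch or subsample and use the full data only through exact gradients.

The same division of labor appears in distributed learning, where one machine supplies the curvature and each global gradient costs a round of communication (Shamir et al., 2014; Jordan et al., 2019). There the number of rows available for estimating the curvature is fixed in advance, and it may be close to $p$.

This regime is hard for existing methods. A sketch with $m$ rows distorts the Hessian severely when $m$ is near $p$, and the number of gradients grows like $p/(m-p)$. It is not clear whether the sketch lacks the necessary information or the algorithms fail to use it.

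We therefore ask the following question. Given a sketch with $m$ rows and no assumption on the condition number, how many exact gradients are necessary and sufficient to solve a least squares problem?

### 1.1 Related work

Sketch-based preconditioning was developed by Rokhlin and Tygert (2008), Avron et al. (2010) and Meng et al. (2014). Pilanci and Wainwright (2016) propose the iterative Hessian sketch. The closest work to ours is Lacotte and Pilanci (2020), who find the asymptotically optimal method among those whose iterates lie in the span of the preconditioned gradients. Its rate is $p/m$ for Gaussian sketches. Their rate for randomized Hadamard sketches tends to the same value as $N/m\to\infty$. To our knowledge, it has remained open whether an algorithm outside this class can do better.

Existing lower bounds cover only parts of the problem. Pilanci and Wainwright (2016) and Sridhar et al. (2020) treat estimators that see a sketch but no gradient. Braverman et al. (2020) use Wishart matrices to treat algorithms that see gradients but no sketch. Xie et al. (2026) show that a single correction of a pre-trained estimator with a subsampled Hessian is rate optimal. Their lower bound varies the covariance while fixing the cross-moment, as ours does. The multi-round bounds of Arjevani and Shamir (2015) assume a span-type structure. Jin et al. (2025) give upper bounds that trade full gradients against samples and depend on the condition number.

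Our method draws on three earlier ideas. James and Stein (1961) improve the sample covariance matrix by rescaling its Cholesky factor. Conformal maps have long been used to accelerate linear iterations (Niethammer and Varga, 1983). Our analysis uses a Fock space computation of the kind found in Lehner (1999), transferred to finite matrices by a theorem of Bandeira et al. (2023).

### 1.2 Our contributions

We propose a method that uses the usual Gaussian sketch and the usual factorization, and beats the rate $p/m$ at every fixed aspect ratio. Its rate stays bounded away from one as the sketch becomes square. We prove a finite-sample lower bound for preconditioned first-order methods, which shows that the gain is exponential for nearly square sketches.

We then prove that, with $o(p)$ gradients, no oblivious sketch and no algorithm can beat the rate $p/(m+p)$. This determines the order of the minimax gradient complexity. The classical denominator $\log(m/p)$, which vanishes at $m=p$, is replaced by $\log(1+m/p)$.

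### 1.3 Organization and notation

Section 2 states the problem and the method. Section 3 gives the upper and lower bounds and compares the method with its baselines. Section 4 discusses what remains open. All proofs are in the supplementary material.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. The Wishart law $\mathcal W_p(\nu,\Psi)$ is the law of $\sum_{i\le\nu}z_iz_i^\top$ for independent $z_i\sim N(0,\Psi)$. The values of the positive constants $c$ and $C$ may change from line to line.

## 2 Problem set-up and proposed estimate

### 2.1 Problem statement

Let $X\in\mathbb R^{N\times p}$ have full column rank and let $y\in\mathbb R^N$. The loss $\ell(\theta)=\frac12\|y-X\theta\|^2$ has Hessian $\Sigma=X^\top X$ and minimizer $\theta^*$. Given an initial estimate $\theta_0\ne\theta^*$, we measure accuracy by

$$
\mathrm{Err}(\hat\theta)=\frac{\ell(\hat\theta)-\ell(\theta^*)}{\ell(\theta_0)-\ell(\theta^*)}=\frac{\|\hat\theta-\theta^*\|_\Sigma^2}{\|\theta_0-\theta^*\|_\Sigma^2}.
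$$

An *oblivious sketch* specifies, for each $N$, a distribution of $S\in\mathbb R^{m\times N}$ that does not depend on the data. Uniform subsampling is one example. The *Gaussian sketch* has independent $N(0,1)$ entries.

An algorithm receives $S$, $SX$, $Sy$, $\theta_0$ and $\nabla\ell(\theta_0)$. It evaluates $\nabla\ell$ at $T$ further, adaptively chosen points and returns $\hat\theta$. It may be randomized, and its computation is unrestricted. Let $T^*(\varepsilon)$ be the smallest $T$ for which some oblivious sketch and some algorithm achieve $\mathbb P(\mathrm{Err}(\hat\theta)\le\varepsilon)\ge1/2$ for all $(N,X,y,\theta_0)$. We assume $m\ge p$ throughout.

Our method uses the Gaussian sketch, and only through $\widetilde X=SX$, whose rows are independent $N(0,\Sigma)$ vectors. It therefore also applies to a Gaussian random design with $m$ unlabeled covariates and exact population gradients.

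### 2.2 Rationale for our proposal

Let $W=\widetilde X^\top\widetilde X=LL^\top$ be the Cholesky factorization. With $\theta=\theta_0+L^{-\top}\beta$, the normal equations become

$$
H\beta=g,\qquad H=L^{-1}\Sigma L^{-\top},\qquad g=-L^{-1}\nabla\ell(\theta_0).
$$

One gradient gives one product with $H$, because

$$
H\beta=L^{-1}\{\nabla\ell(\theta_0+L^{-\top}\beta)-\nabla\ell(\theta_0)\}. \tag{1}
$$

Classical methods apply a polynomial in $H$ to $g$, and so treat all coordinates alike. But the law of $H$ is not rotation invariant. With $n_i=m-i+1$, the entry $H_{ii}$ is of order $m/n_i^2$, whatever the data are.

To use this structure, we embed the normal equations in a path of ridge problems with coordinate-dependent penalties. For a complex parameter $w$, define

$$
a_i(w)=\prod_{j<i}\Big(1+\frac{w}{n_j}\Big),\qquad
P_i(w)=(1-w)\Big\{\frac{n_i}{a_i(w)}-w\sum_{j=i+1}^{p}\frac1{a_j(w)}\Big\}. \tag{2}
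$$

Let $P(w)=\mathrm{diag}(P_1(w),\dots,P_p(w))$, and let $\beta(w)$ solve

$$
\{wI+P(w)H\}\beta(w)=P(w)g. \tag{3}
$$

The penalty on coordinate $i$ is $w/P_i(w)$. The path starts from $\beta(1)=0$ and ends at $\beta(0)=H^{-1}g$.

Each Taylor coefficient of the path at $w=1$ costs one gradient. The speed of extrapolation to $w=0$ depends on the size of the region in which $\beta(w)$ has no singularity. The weights (2) are chosen so that this region does not shrink as $p/m\to1$.

### 2.3 Gradient realization of the estimate

For tuning parameters $r>1/2$ and $b\in(0,1]$, set $u_0=\operatorname{artanh}\{1/(2r)\}$ and

$$
\chi(t)=\tfrac12+r\tanh(u_0-b\operatorname{artanh}t),\qquad t_*=\tanh(2u_0/b). \tag{4}
$$

Then $\chi(0)=1$ and $\chi(t_*)=0$. The map $\chi$ sends the unit disc onto a lens, bounded by the two circular arcs that join $\frac12\pm r$ and pass through $\frac12\pm\mathrm i\,r\tan(\pi b/4)$. We denote the closed lens by $\mathcal K(r,b)$. It is a disc when $b=1$.

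Write $\chi(t)=1+\sum_{j\ge1}\chi_jt^j$ and $P(\chi(t))=\sum_{j\ge1}P^{(j)}t^j$. These coefficients are real and do not depend on the data. Matching powers of $t$ in (3) gives the following algorithm.

> **Algorithm 1: Extrapolation along the ridge path**
>
> **Input:** $\theta_0$, $\nabla\ell(\theta_0)$, the sketch $\widetilde X$, the budget $T$ and the parameters $(r,b)$.
>
> **Output:** $\hat\theta_T=\theta_0+L^{-\top}\sum_{j=1}^{T+1}t_*^{\,j}\beta_j$.
>
> Compute $L$ and $g$. For $j=1,\dots,T+1$, set
> $$\beta_j=P^{(j)}g-\sum_{l=1}^{j-1}\big\{\chi_{j-l}\beta_l+P^{(j-l)}H\beta_l\big\},$$
> and, if $j\le T$, compute $H\beta_j$ by (1).

Like the classical methods, Algorithm 1 needs one factorization and two triangular solves per gradient. The extra work, including the power series arithmetic, is $O(pT^2)$.

## 3 Theoretical guarantees

### 3.1 Convergence analysis for the proposed method

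We begin with a fixed aspect ratio. For $\gamma\in(0,1)$, let $\vartheta\in(0,\pi/2)$ solve $2\vartheta\tan\vartheta=\log\{1/(1-\gamma)\}$, and define

$$
\rho(\gamma)=\min\{1-\cos^4\vartheta,\ 0.957\}.
$$

**Theorem 3.1.** *For every $\gamma\in(0,1)$, we have $\rho(\gamma)<\gamma$. For every $\rho>\rho(\gamma)$, there are $r,b,C$, depending only on $(\gamma,\rho)$, with the following property. If $p\le\gamma m$ and $m\ge C$, then for any $X$, with probability at least $1-\exp(-\sqrt{m-p}/4)$,*

$$
\mathrm{Err}(\hat\theta_T)\le C\rho^{T}\qquad\text{for all }y,\ \theta_0\text{ and }T.
$$

The improvement over the rate $\gamma$ holds for every data set and needs no prior information on $\Sigma$. The next theorem lets the aspect ratio tend to one.

**Theorem 3.2.** *(i) For every $\alpha\in(0,1)$, there are $r,b,C$ and $\rho<1$, depending only on $\alpha$, with the following property. If $m-p\ge m^\alpha$ and $m\ge C$, then for any $X$, with probability at least $1-\exp(-\sqrt{m-p}/4)$,*

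$$
\mathrm{Err}(\hat\theta_T)\le C\,\frac{m}{m-p}\,\rho^{T}\qquad\text{for all }y,\ \theta_0\text{ and }T.
$$

*(ii) There is an absolute constant $C$ such that, for all $m\ge p\ge C$ and $\varepsilon\le1/2$, a variant of Algorithm 1 achieves $\mathrm{Err}\le\varepsilon$ with probability at least $1-1/p$, using at most $(\log p)^C\log(1/\varepsilon)$ gradients.*

In part (i), a small amount of oversampling costs only an additive $O(\log\{m/(m-p)\})$ gradients. By part (ii), even a square sketch makes polylogarithmically many gradients sufficient.

### 3.2 Minimax optimality

We now give a lower bound that places no restriction on the algorithm.

**Theorem 3.3.** *Let $T\le p-4$. For every oblivious sketch with $m$ rows, every algorithm with $T$ gradient evaluations and every $\varepsilon>0$,*

$$
\inf_{N,X,y,\theta_0}\mathbb P\{\mathrm{Err}(\hat\theta)\le\varepsilon\}\le\Big\{\varepsilon\Big(\frac{m+p+T+1}{p-T-3}\Big)^{T+1}\Big\}^{1/2}.
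$$

The difficulty is that the query points depend on the sketch and on all earlier answers. The proof uses a prior that stays conjugate under such queries. Each gradient removes one dimension from the problem and acts as one extra row of the sketch.

**Corollary 3.4.** *Fix $\alpha\in(0,1)$. For all sufficiently large $p$, all $m\ge p+p^\alpha$ and all $\varepsilon\le\min\{1/16,\,1-p/m\}$,*

$$
1+T^*(\varepsilon)\asymp\min\Big\{p,\ 1+\frac{\log(1/\varepsilon)}{\log(1+m/p)}\Big\},
$$

*with constants depending only on $\alpha$. For all $m\ge p$ and $\varepsilon\le1/16$, the two sides agree up to a factor $(\log p)^C$.*

### 3.3 Comparison to baseline methods

A *preconditioned first-order method* with $T$ gradient evaluations returns a point in

$$
\theta_0+\mathrm{span}\{(W^{-1}\Sigma)^jW^{-1}\nabla\ell(\theta_0):0\le j\le T\}.
$$

This class contains the iterative Hessian sketch with a fixed sketch, its momentum and Chebyshev variants, and preconditioned conjugate gradients.

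**Theorem 3.5.** *Let the sketch be Gaussian and $T\le p-4$. For every $(X,y,\theta_0)$, every preconditioned first-order method and every $\varepsilon>0$,*

$$
\mathbb P\{\mathrm{Err}(\hat\theta)\le\varepsilon\}\le\Big\{\varepsilon\Big(\frac{m+T+2}{p-T-3}\Big)^{T+1}\Big\}^{1/2}.
$$

For $T=o(p)$, these methods cannot beat the rate $p/m$ on any instance. For a sharper contrast, take $m=p+\lceil\sqrt p\rceil$ and $\varepsilon=1/16$. Success with probability $1/2$ requires

$$
(T+1)\,\frac{\lceil\sqrt p\rceil+2T+5}{p-T-3}\ge\log4,
$$

and hence $T\ge c\sqrt p$. By Theorem 3.2(i), Algorithm 1 needs only $O(\log p)$ gradients. Table 1 compares the rates at fixed aspect ratios.

| $\gamma=p/m$ | 0.5 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|
| Best preconditioned first-order method, $\gamma$ | 0.500 | 0.900 | 0.990 | 1 |
| Algorithm 1, $\rho(\gamma)$ | 0.481 | 0.854 | 0.957 | 0.957 |
| Lower bound for all algorithms, $\gamma/(1+\gamma)$ | 0.333 | 0.474 | 0.497 | 0.5 |

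Table 1: Asymptotic reduction of the excess loss per gradient, computed from the formulas and rounded.

## 4 Discussion

We have determined the order of the gradient complexity of sketched least squares. The classical methods have the optimal order when $m/p$ is bounded away from one, although their exponent is not optimal. Their breakdown near $m=p$ comes from the restriction to polynomials in the preconditioned Hessian.

Our results have several limits. The exact exponent at a fixed aspect ratio lies between $\gamma/(1+\gamma)$ and $\rho(\gamma)$, and we do not identify it. The constants in Theorem 3.2 are very large, a polylogarithmic gap remains when $m-p=p^{o(1)}$, and we do not treat $m<p$. The upper bounds assume a Gaussian sketch and exact arithmetic. Fast structured sketches, numerical stability and generalized linear models are natural next steps.

---

# Supplementary Material

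## A Convergence analysis of Algorithm 1

### A.1 A resolvent bound

Put $k=m-p\ge1$ and $\lambda=m/k$. Let $\Sigma=L_\Sigma L_\Sigma^\top$ be the Cholesky factorization and $B=L_\Sigma^{-1}L$. By the Bartlett decomposition (Muirhead, 1982, Theorem 3.2.14), $B$ is lower triangular with independent entries, $B_{ii}^2\sim\chi^2_{n_i}$ and $B_{ij}\sim N(0,1)$ for $i>j$. Also $H=B^{-1}B^{-\top}$. We study (3) through the matrix

$$
M(w)=\begin{pmatrix}I&-B\\ wB^\top&P(w)\end{pmatrix}.
$$

**Condition 1** (Stability of $w$ with parameters $K\ge1$, $0<\kappa\le K$, $\eta>0$). We have $|w|\le K$ and $x:=\operatorname{Re}w\ge-\kappa$. There are twice continuously differentiable functions $q,\phi$ on $[0,\log\lambda]$ with $\eta\le q\le1-\eta$, $|\phi'|\le\kappa$ and $|q'|,|q''|,|\phi''|\le K$, such that

$$
\begin{aligned}
\Delta_1&:=q'+(x+\phi')q-|w|^2\ge\eta,\\
\Delta_2&:=q'+(1+x-\phi')(1-q)-|1-w|^2q-|w|^2(1-q)\ge\eta.
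\end{aligned}
$$

**Theorem A.1.** *Suppose that every $w\in\mathcal K(r,b)$ satisfies Condition 1 with the same $(K,\kappa,\eta)$. There is a constant $C$, depending only on $K$, such that if*

$$
k\ge C\eta^{-16}\lambda^{6\kappa}\log^4m, \tag{5}
$$

*then with probability at least $1-e^{-\sqrt k/4}$,*

$$
\mathrm{Err}(\hat\theta_T)\le C\eta^{-8}\lambda^{4\kappa}(1-t_*)^{-2}\,t_*^{2T}\qquad\text{for all }y,\ \theta_0\text{ and }T.
$$

The proof uses the following result.

**Lemma A.2** (Bandeira et al., 2023, Theorem 2.10). *Let $Y=Y_0+\sum_e\xi_eY_e$, where the $Y_e$ and $Y_0$ are Hermitian $n\times n$ matrices and the $\xi_e$ are independent standard real Gaussians. Let $Y_{\rm free}=Y_0\otimes1+\sum_eY_e\otimes\mathsf s_e$ for a free semicircular family $(\mathsf s_e)$. Put $\sigma^2=\|\sum_eY_e^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $Y$. For every $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within*

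$$
C\{\sqrt{\sigma v}\,(\log n)^{3/4}+vt\}
$$

*of the spectrum of $Y_{\rm free}$, where $C$ is universal.*

The cited theorem has a parameter $\sigma_*\le v$ in the last term. We realize $\mathsf s_e=\mathsf c_e+\mathsf c_e^*$ on the full Fock space, where the creation operators satisfy $\mathsf c_e^*\mathsf c_{e'}=\mathbf 1(e=e')$.

*Proof of Theorem A.1.* All constants depend only on $K$. In Steps 1–4, fix $w\in\mathcal K(r,b)$.

**Step 1. Rescaling.** Let $e_1,\dots,e_p,f_1,\dots,f_p$ be the standard basis of $\mathbb C^{2p}$. Fix a square root of each $a_i=a_i(w)$. Define a diagonal matrix $J$ by $Je_i=a_i^{-1/2}e_i$ and $Jf_i=a_i^{1/2}n_i^{-1/2}f_i$. Let $Z$ be the matrix $JM(w)J$ with each $B_{ii}$ replaced by $\sqrt{n_i}$. Then

$$
Z=A_0+\sum_{i>j}B_{ij}A_{ij},\qquad A_{ij}=s_{ij}(-e_if_j^\top+wf_je_i^\top),\qquad s_{ij}^2=\frac{a_j}{a_in_j}.
$$

The matrix $A_0$ preserves each plane $\mathrm{span}(e_i,f_i)$. We define a matrix $G$ with the same property. On the $i$-th plane,

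$$
A_0=\begin{pmatrix}1/a_i&-1\\ w&a_iP_i/n_i\end{pmatrix},\qquad
G=\begin{pmatrix}1-w&1\\-w&1\end{pmatrix},\qquad
G^{-1}=\begin{pmatrix}1&-1\\ w&1-w\end{pmatrix}.
$$

Since $i\ne j$, we have $A_{ij}GA_{ij}=-ws_{ij}^2\{e_ie_i^\top+(1-w)f_jf_j^\top\}$. The identity $a_i=1+w\sum_{j<i}a_j/n_j$ and the definition (2) of $P_j$ now give

$$
G^{-1}+\sum_{i>j}A_{ij}GA_{ij}=A_0. \tag{6}
$$

Let $\tau_i=\sum_{j<i}1/n_j$, so that $0\le\tau_i\le\log\lambda$. Since $|1+w/n_j|\ge1-\kappa/n_j$ and $\sum_jn_j^{-2}\le1/k$,

$$
|a_j/a_i|\le C\lambda^\kappa\qquad\text{for }j\le i. \tag{7}
$$

**Step 2. Weights.** Put $V_{ij}=|s_{ij}|^2$ and $u=|w|^2+\eta/2$, and define

$$
d_i=q(\tau_i)e^{\phi(\tau_i)},\qquad d_i'=\{1-q(\tau_i)\}e^{\phi(\tau_i)}.
$$

We have $\tau_{j+1}-\tau_j=1/n_j$, $n_{j+1}=n_j-1$ and $|a_{j+1}|=|a_j|\{1+x/n_j+O(n_j^{-2})\}$. Taylor expansion at $\tau_j$ and at $\tau_i$, respectively, gives

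$$
\begin{aligned}
|a_{j+1}|d_{j+1}-|a_j|d_j&=\frac{|a_j|(d_j+d_j')}{n_j}\big\{q'+(x+\phi')q+O(1/k)\big\},\\
\frac{n_{i-1}d'_{i-1}}{|a_{i-1}|}-\frac{n_id_i'}{|a_i|}&=\frac{d_i+d_i'}{|a_i|}\big\{q'+(1+x-\phi')(1-q)+O(1/k)\big\}.
\end{aligned}
$$

By (5), the $O(1/k)$ terms are at most $\eta/4$ in absolute value. Apply Condition 1, sum the first identity over $j<i$, and sum the second over $i>j$. This yields

$$
d_i\ge\Big(u+\frac\eta4\Big)\sum_{j<i}V_{ij}(d_j+d_j'),\qquad
d_j'\ge\sum_{i>j}V_{ij}\Big\{|1-w|^2d_i+ud_i'+\frac\eta4(d_i+d_i')\Big\}.
$$

Hence, with $\delta=c\eta$,

$$
u\sum_{j<i}V_{ij}(d_j+d_j')\le(1-\delta)d_i,\qquad
\sum_{i>j}V_{ij}(|1-w|^2d_i+ud_i')\le(1-\delta)d_j'. \tag{8}
$$

**Step 3. The free model is invertible.** We identify a matrix $A$ with $A\otimes1$. Define

$$
Z_{\rm free}=A_0+\sum_{i>j}A_{ij}\otimes(\mathsf c_{ij}+\mathsf c_{ij}^*),\qquad
Q=\sum_{i>j}GA_{ij}\otimes\mathsf c_{ij},\qquad
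R=\sum_{i>j}A_{ij}G\otimes\mathsf c_{ij}^*.
$$

By (6), $Z_{\rm free}=(I+R)G^{-1}(I+Q)$.

Let $\Pi$ be diagonal with entries $d_i$ on $e_i$ and $d_i'$ on $f_i$. Let $\Pi'$ be diagonal with entries $d_i$ on $e_i$ and $ud_i'$ on $f_i$. Direct multiplication gives

$$
\begin{aligned}
Q^*\Pi Q&=\sum_{i>j}V_{ij}\big\{|w|^2(d_j+d_j')\,e_ie_i^\top+(|1-w|^2d_i+|w|^2d_i')\,f_jf_j^\top\big\},\\
R\,\Pi'R^*&=\sum_{i>j}V_{ij}\big\{(|w|^2d_j+ud_j')\,e_ie_i^\top+|w|^2(|1-w|^2d_i+ud_i')\,f_jf_j^\top\big\}.
\end{aligned}
$$

By (8) and $|w|^2\le u$, these are bounded above by $(1-\delta)\Pi$ and $(1-\delta)\Pi'$. Thus $\Pi^{1/2}Q\Pi^{-1/2}$ and $\Pi'^{-1/2}R\Pi'^{1/2}$ have norm at most $1-\delta/2$, and $I+Q$ and $I+R$ are invertible by Neumann series. The condition numbers of $\Pi$ and $\Pi'$ are at most $C\eta^{-2}\lambda^\kappa$, and $\|G\|\le C$. Therefore

$$
\|Z_{\rm free}^{-1}\|\le C\eta^{-4}\lambda^\kappa. \tag{9}
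$$

**Step 4. Transfer to the random matrix.** Apply Lemma A.2 to the Hermitian dilation $\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$. By (7),

$$
V_{ij}\le C\lambda^\kappa/k,\qquad \sum_{j<i}V_{ij}\le C\lambda^\kappa\log m,\qquad \sum_{i>j}V_{ij}\le C\lambda^\kappa.
$$

So $\sigma^2\le C\lambda^\kappa\log m$. The matrices $A_{ij}$ have disjoint supports, so $v^2=2\max\|A_{ij}\|_F^2\le C\lambda^\kappa/k$. Take $t=k^{1/4}$. By (9), with probability at least $1-e^{-\sqrt k}$, the smallest singular value of $Z$ is at least

$$
c\eta^4\lambda^{-\kappa}-C\lambda^{\kappa/2}k^{-1/4}\log m.
$$

Let $\mathcal E$ be the event that $\|B\|\le3\sqrt m$ and $|B_{ii}-\sqrt{n_i}|\le k^{1/4}+1$ for all $i$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le e^{-m/2}+2pe^{-\sqrt k/2}$. On $\mathcal E$, we have $\|JM(w)J-Z\|\le Ck^{-1/4}$.

On both events, (5) implies $\|\{JM(w)J\}^{-1}\|\le C\eta^{-4}\lambda^\kappa$. Let $M^{11}(w)$ be the upper left $p\times p$ block of $M(w)^{-1}$. Since $|a_i|^{-1}\le C\lambda^\kappa$ by (7), undoing the scaling gives

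$$
\|M^{11}(w)\|\le C\eta^{-4}\lambda^{2\kappa},\qquad \|M(w)^{-1}\|\le m^C. \tag{10}
$$

**Step 5. Uniformity in $w$.** On the disc $|w|\le K+1$, the entries of $P$ are holomorphic and bounded by $m^C$. On $\mathcal E$, the map $M$ is therefore $m^C$-Lipschitz on $|w|\le K$.

Apply Step 4 at each point of an $m^{-C'}$-net of $\mathcal K(r,b)$, with $C'$ large. By a Neumann series, $M(w)$ is then invertible on all of $\mathcal K(r,b)$, and its inverse is within distance one of the inverse at a net point. So (10) holds uniformly. The net has polynomial size and $\sqrt k\ge C\log^2m$, so the total failure probability is at most $e^{-\sqrt k/4}$.

**Step 6. Extrapolation.** Work on this event. Let $(h(w),\bar h(w))=M(w)^{-1}(Bg,0)$ and $\beta(w)=B^\top h(w)$. The first block equation gives $\bar h=H\beta-g$, and the second then gives (3). Since $P(0)$ is invertible, $\beta(0)=H^{-1}g$ and $h(0)=Bg$.

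The function $h(\chi(t))=\sum_{j\ge1}h_jt^j$ is holomorphic on the unit disc. By (10) and Cauchy's estimate, $\|h_j\|\le C\eta^{-4}\lambda^{2\kappa}\|Bg\|$. The vectors computed by Algorithm 1 are $\beta_j=B^\top h_j$, and $\|B^\top h\|_H=\|h\|$ for real $h$. Hence

$$
\mathrm{Err}(\hat\theta_T)=\frac{\|\sum_{j>T+1}h_jt_*^j\|^2}{\|Bg\|^2}\le C\eta^{-8}\lambda^{4\kappa}\frac{t_*^{2T}}{(1-t_*)^2}.\qquad\square
$$

### A.2 Proof of Theorem 3.1

The function $2\vartheta\tan\vartheta+4\log\cos\vartheta$ vanishes at zero and has derivative $2(\vartheta-\sin\vartheta\cos\vartheta)/\cos^2\vartheta>0$. Hence $1-\gamma<\cos^4\vartheta$, which gives $\rho(\gamma)<\gamma$.

Let $\bar\tau=\log\{1/(1-\gamma)\}\ge\log\lambda$. Put $z=w-\frac12$ and

$$
F(s)=|z|^2-2s\operatorname{Re}z+2s^2-\tfrac14.
$$

Expanding the definitions shows that

$$
(1-q)\Delta_1+q\Delta_2=q'-F(q-\tfrac12). \tag{11}
$$

Call $w$ *admissible* if some smooth $q:[0,\bar\tau]\to(0,1)$ satisfies $q'>F(q-\frac12)$. For such $w$, take $\eta>0$ small and define $\phi'$ by the equation $\Delta_1=\eta$. Then (11) gives $\Delta_2\ge\eta$. The same pair $(q,\phi)$ works near $w$ with $\eta/2$ in place of $\eta$.

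Every compact set of admissible points therefore satisfies Condition 1 with common parameters. Since $\lambda$ is bounded and $k\ge(1-\gamma)m$, (5) holds for large $m$. By Theorem A.1, it remains to find an admissible lens with $t_*^2\le\rho$.

**An admissible ellipse.** Suppose that $2(\operatorname{Re}z)^2+4(\operatorname{Im}z)^2<1$. Then $s=\operatorname{Re}z/2$ satisfies $|s|<1/2$ and $F(s)<0$, so a constant $q$ shows that $w$ is admissible.

Take $r=1/\sqrt2$ and $b=(4/\pi)\arctan(1/\sqrt2)$. The corresponding lens is $\{|z|^2+\frac12|\operatorname{Im}z|\le\frac12\}$. On it, $|\operatorname{Im}z|\le\frac12$ and

$$
2(\operatorname{Re}z)^2+4(\operatorname{Im}z)^2\le1+2(\operatorname{Im}z)^2-|\operatorname{Im}z|\le1.
$$

Thus $\mathcal K(r,b)$ is admissible for every $r\in(1/2,1/\sqrt2)$. As $r\uparrow1/\sqrt2$, we have $t_*^2\to\tanh^2(2.249\ldots)<0.957$.

**An admissible disc.** Let $r_\gamma^2=\frac14+\frac12\cot^2\vartheta$, so that

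$$
\int_{-1/2}^{1/2}\frac{ds}{r_\gamma^2-\frac14+2s^2}=2\vartheta\tan\vartheta=\bar\tau.
$$

Let $|z|<r_\gamma$. If $F<0$ somewhere in $(-\frac12,\frac12)$, a constant $q$ again works. Otherwise, choose $r'$ with $\max\{|z|,\frac12\}<r'<r_\gamma$, and put $\bar F=F+r'^2-|z|^2$. This function is positive on $[-\frac12,\frac12]$. Pairing $s$ with $-s$ and using the convexity of the reciprocal,

$$
\int_{-1/2}^{1/2}\frac{ds}{\bar F(s)}\ge\int_{-1/2}^{1/2}\frac{ds}{r'^2-\frac14+2s^2}>\bar\tau.
$$

So the solution of $q'=\bar F(q-\frac12)$, started close enough to zero, stays in $(0,1)$ on $[0,\bar\tau]$. It satisfies $q'>F(q-\frac12)$.

Thus $\mathcal K(r,1)$ is admissible for every $r\in(1/2,r_\gamma)$. As $r\uparrow r_\gamma$, we have $t_*^2=r^2/(r^2+\frac14)^2\to1-\cos^4\vartheta$. $\square$

### A.3 Proof of Theorem 3.2

Fix $\kappa\in(0,1/7]$. Let $\phi(\tau)=\kappa\tau$, $K=2$ and $\eta=\kappa^2/80$. We verify Condition 1 with constant $q$ in three regions.

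(a) If $|w|\le\kappa/40$, take $q=1/4$. Substitution gives $\Delta_1\ge\kappa/5$ and $\Delta_2\ge1/3$.

(b) If $|w-1|\le\kappa/40$, take $q=1-\kappa/4$. Substitution gives $\Delta_1\ge\kappa/2$ and $\Delta_2\ge\kappa/5$.

(c) Suppose that $w$ is in neither disc, $0\le x\le1$ and $|\operatorname{Im}w|\le x(1-x)/2$. Then $\min\{x,1-x\}\ge\kappa/80$. For $q=x+x(1-x)/4$,

$$
\begin{aligned}
\Delta_1&=\kappa q+\tfrac14x^2(1-x)-(\operatorname{Im}w)^2\ge\kappa x,\\
\Delta_2&=(1-x)(1-\kappa)-\tfrac14x(1-x)(2-x-\kappa)-(\operatorname{Im}w)^2\ge\tfrac13(1-x).
\end{aligned}
$$

In all three cases, $\Delta_1$, $\Delta_2$, $q$ and $1-q$ are at least $\eta$.

Take $r=\frac12+\frac\kappa{80}$ and $b=\frac1{16}$. The lens has half-angle $\pi/32$ at its vertices, and $\tan(\pi/32)<1/8$. With $\bar x=\min\{x,1-x\}$, its points therefore satisfy $|\operatorname{Im}w|\le(\bar x+\kappa/80)/8$. If $\bar x\ge\kappa/80$, this is at most $\bar x/4\le x(1-x)/2$. Otherwise $w$ lies in one of the two discs.

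So Condition 1 holds on all of $\mathcal K(r,b)$. Moreover, (4) gives

$$
1-t_*=\frac{2}{1+(1+80/\kappa)^{32}}\ge c\kappa^{32}.
$$

*Part (i).* Take $\kappa=\alpha/7$. Then $\lambda^{6\kappa}\le m^{6\alpha/7}$, so (5) holds for large $m$. Apply Theorem A.1 and note that $\lambda^{4\kappa}\le\lambda$.

*Part (ii).* Keep only $p$ rows of the sketch. Split $\theta=(\theta^{(1)},\theta^{(2)})$, where $\theta^{(2)}$ has $s=\lceil\log^{37}p\rceil$ coordinates. Use $s$ gradients to learn the blocks $\Sigma_{12}$ and $\Sigma_{22}$.

The minimizer of $\ell$ over $\theta^{(2)}$ can now be computed for any $\theta^{(1)}$. The profile loss has Hessian $\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$, and each of its gradients costs one gradient of $\ell$. The matrix $\widetilde X_1-\widetilde X_2\Sigma_{22}^{-1}\Sigma_{21}$ is a Gaussian sketch for this Hessian. The profile loss has the same minimum as $\ell$ and no larger an initial value.

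Run Algorithm 1 on this problem, for which $k=s$, with $\kappa=1/\log p$. Then $\lambda^\kappa\le e$, and the right side of (5) is $O(\log^{36}p)$. By Theorem A.1, error $\varepsilon$ is reached after

$$
O\big(\log^{32}p\,\{\log(1/\varepsilon)+\log\log p\}\big)
$$

further gradients. The failure probability is at most $e^{-\sqrt s/4}\le1/p$. $\square$

## B Proofs of the lower bounds

### B.1 A technical lemma

We use the following conjugacy, which follows by multiplying densities. Let $\Omega\sim\mathcal W_p(\nu,\Psi)$ with $\nu\ge p$, and let $\xi\mid\Omega\sim N(0,\Omega^{-1})$. Then $\xi$ has density proportional to $(1+\xi^\top\Psi\xi)^{-(\nu+1)/2}$, and

$$
\Omega\mid\xi\sim\mathcal W_p\big(\nu+1,(\Psi^{-1}+\xi\xi^\top)^{-1}\big). \tag{12}
$$

**Lemma B.1.** *Let $\Omega\sim\mathcal W_p(\nu,\Psi)$ with $\nu\ge p$, and fix $g\ne0$. An algorithm chooses $z_1,\dots,z_n$ adaptively and observes $\Omega^{-1}z_t$ after each choice, where $1\le n\le p-3$. Define*

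$$
E_t=\min_{z\in\mathrm{span}(z_1,\dots,z_t)}\|z-\Omega g\|^2_{\Omega^{-1}}.
$$

*Then*

$$
\mathbb P(E_n\le\varepsilon E_0)\le\Big\{\varepsilon\Big(\frac{\nu+n}{p-n-2}\Big)^n\Big\}^{1/2}.
$$

*Proof.* Condition on any internal randomness, so that the algorithm is deterministic. We show by induction on $n\ge0$, for all parameters at once, that

$$
\mathbb E\,\frac{g^\top\Psi g}{E_n}\le\frac1{\nu+n-2}\prod_{t=1}^n\frac{\nu+t-2}{p-t-2}. \tag{13}
$$

For $n=0$ this holds because $E_0=g^\top\Omega g\sim(g^\top\Psi g)\chi^2_\nu$.

Let $n\ge1$. Replacing a zero query by a nonzero one can only help. After a linear change of coordinates and a rescaling of the query, we may assume $\Psi=I$ and $z_1=e_1$. Partition off the first coordinate and put

$$
\xi=\Omega_{22}^{-1}\Omega_{21},\qquad \omega=\Omega_{11}-\Omega_{12}\xi,\qquad \zeta=(1,-\xi^\top)^\top.
$$

By Muirhead (1982, Theorem 3.2.10), $\Omega_{22}\sim\mathcal W_{p-1}(\nu,I)$ and $\xi\mid\Omega_{22}\sim N(0,\Omega_{22}^{-1})$, while $\omega$ is independent of both. Also

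$$
\Omega^{-1}=\omega^{-1}\zeta\zeta^\top+\begin{pmatrix}0&0\\0&\Omega_{22}^{-1}\end{pmatrix}. \tag{14}
$$

The first answer is $\zeta/\omega$, so it reveals exactly $(\omega,\xi)$. By (12), given this answer, $\Omega_{22}\sim\mathcal W_{p-1}(\nu+1,\Psi')$ with $\Psi'=(I+\xi\xi^\top)^{-1}$.

By (14), each later query $z=(z^{(1)},z^{(2)})$ amounts to the query $z^{(2)}$ to $\Omega_{22}^{-1}$. With $g'=g^{(2)}+g^{(1)}\xi$, the same identity gives

$$
\min_{s\in\mathbb R}\|z+se_1-\Omega g\|^2_{\Omega^{-1}}=\|z^{(2)}-\Omega_{22}g'\|^2_{\Omega_{22}^{-1}}.
$$

The remaining problem thus has the original form, with parameters $(p-1,\nu+1,\Psi',g')$ and $n-1$ queries. Note that $g'\ne0$ almost surely. To complete the induction, it suffices to show that

$$
\mathbb E\,\frac{\|g\|^2}{g'^\top\Psi'g'}\le\frac{\nu-1}{p-3}. \tag{15}
$$

The matrix $D=(\xi,\ I_{p-1})$ satisfies $Dg=g'$ and $DD^\top=\Psi'^{-1}$, and its kernel is spanned by $\zeta$. Hence

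$$
g'^\top\Psi'g'=\|g\|^2\sin^2\angle(g,\zeta).
$$

A uniformly random line corresponds to the density $(1+\|\xi\|^2)^{-p/2}$, up to normalization. Relative to the uniform law, the line spanned by $\zeta$ therefore has density proportional to $|\cos\angle(e_1,\zeta)|^{\nu+1-p}$.

Among all caps of a given radius, the one centered at $e_1$ has the largest probability, because it is a superlevel set of this density. The left side of (15) is thus largest when $g$ is parallel to $e_1$, where it equals $1+\mathbb E\|\xi\|^{-2}$. Here $\|\xi\|^2$ is distributed as a ratio $\chi^2_{p-1}/\chi^2_{\nu-p+2}$ of independent variables, so

$$
1+\mathbb E\|\xi\|^{-2}=1+\frac{\nu-p+2}{p-3}=\frac{\nu-1}{p-3}.
$$

This proves (15) and hence (13).

Finally, the Markov and Cauchy–Schwarz inequalities give

$$
\mathbb P(E_n\le\varepsilon E_0)\le\sqrt\varepsilon\;\mathbb E\sqrt{E_0/E_n}\le\Big\{\varepsilon\,\nu\;\mathbb E\,\frac{g^\top\Psi g}{E_n}\Big\}^{1/2}.
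$$

The lemma now follows from (13). $\square$

### B.2 Proof of Theorem 3.3

Take $\theta_0=0$ and fix $g\ne0$. Draw $\Omega\sim\mathcal W_p(p,I)$, and set $\Sigma=\Omega^{-1}$ and $\theta^*=\Omega g$. Independently, draw a uniformly random $N\times(p+1)$ matrix $(U,u)$ with orthonormal columns. Let

$$
X=U\Sigma^{1/2},\qquad y=X\theta^*+Nu.
$$

Then $\nabla\ell(\theta)=\Sigma\theta-g$. In particular, the initial gradient is the same for every draw.

**Step 1. Reduction to a Gaussian sketch.** Let $S'$ have $m$ orthonormal rows whose span contains the rows of $S$. We may give the algorithm $S'X$ and $S'y$.

The matrix $(\Gamma_N,v_N)=\sqrt N\,S'(U,u)$ is independent of $(S,\Sigma)$. It is distributed as $\sqrt N$ times an $m\times(p+1)$ corner of a Haar orthogonal matrix. As $N\to\infty$, it converges in total variation to a standard Gaussian matrix $(\Gamma,v)$ (Diaconis et al., 1992).

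Up to known scale factors, the algorithm sees $\Gamma_N\Sigma^{1/2}$ and $v_N+\Gamma_N\Sigma^{1/2}\theta^*/N$. Jointly with $\Sigma$, this pair converges in total variation to $(\Gamma\Sigma^{1/2},v)$.

In the limit, $v$ and $S$ act only as internal randomness. Up to an $o(1)$ change in the success probability, uniformly over algorithms, we may thus assume that the sketch consists of $\widetilde X=\Gamma\Sigma^{1/2}$ alone.

**Step 2. Conjugacy.** Applying (12) to each row gives

$$
\Omega\mid\widetilde X\sim\mathcal W_p\big(m+p,(I+\widetilde X^\top\widetilde X)^{-1}\big).
$$

A gradient at $z$ reveals exactly $\Omega^{-1}z$. Count the output as one more query, so that $\mathrm{Err}(\hat\theta)\ge E_{T+1}/E_0$. Lemma B.1, with $\nu=m+p$ and $n=T+1$, bounds the average success probability by the claimed quantity plus $o(1)$. Letting $N\to\infty$ completes the proof. $\square$

### B.3 Proof of Theorem 3.5

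It suffices to treat the best point in the stated affine space. A linear change of variables reduces the problem to $\Sigma=I$ and $\theta_0=0$, with $W\sim\mathcal W_p(m,I)$. By rotation and scale invariance, the law of the best relative error does not depend on $\theta^*\neq0$. We may therefore draw $\theta^*\sim N(0,I)$ independently of $W$.

In the coordinates $W^{1/2}\theta$, the Hessian is $W^{-1}$ and the solution is $Wg$, where $g=W^{-1/2}\theta^*$. Since $g\mid W\sim N(0,W^{-1})$, (12) gives

$$
W\mid g\sim\mathcal W_p\big(m+1,(I+gg^\top)^{-1}\big).
$$

The search space becomes $\mathrm{span}(g,W^{-1}g,\dots,W^{-T}g)$, which is the span of $T+1$ adaptive queries. Apply Lemma B.1 conditionally on $g$, with $\nu=m+1$ and $n=T+1$. $\square$

### B.4 Proof of Corollary 3.4

**Lower bound.** Let $T=T^*(\varepsilon)$. There is nothing to prove unless $T\le p/2-3$. In that case,

$$
\frac{m+p+T+1}{p-T-3}\le3(1+m/p)\le(1+m/p)^3.
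$$

Theorem 3.3 and $\varepsilon\le1/16$ then give

$$
3(T+1)\log(1+m/p)\ge\log\frac1{4\varepsilon}\ge\frac12\log\frac1\varepsilon.
$$

**Upper bound.** Since $p$ gradients reveal $\Sigma$, we always have $T^*(\varepsilon)\le p$.

Suppose that $m\le16p$. For the first claim, $m-p\ge m^{\alpha/2}$ when $p$ is large, and $m/(m-p)\le1/\varepsilon$. Theorem 3.2(i) then gives $T^*(\varepsilon)\le C\log(1/\varepsilon)$. The second claim follows from Theorem 3.2(ii).

Suppose that $m>16p$. With probability at least $1-2e^{-p/2}$, the singular values of $B/\sqrt m$ lie in $[1-2\sqrt{p/m},\,1+2\sqrt{p/m}]$ (Davidson and Szarek, 2001, Theorem II.13). The standard Chebyshev bound for $T$ conjugate gradient steps on $H\beta=g$ then gives $\mathrm{Err}\le4(4p/m)^T$. Since $\log\{m/(4p)\}\ge c\log(1+m/p)$ in this range, both claims follow. $\square$
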